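# What Freedom Costs Under Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$K$ training compares $K$ generated outputs with one example and penalises the closest. Bennett showed that, under identification (0–1) loss and equally frequent targets, two candidates make the optimal generator permit exactly the valid outputs. With $m$ outputs whose frequencies may differ by a factor $\rho>1$, the same loss needs about $m\ln\rho$ candidates. Here I determine how much any other loss can save on a countably infinite output set. Symmetric losses save nothing. Below the same threshold, each of them omits a valid output or emits an invalid one on some target. An asymmetric loss can avoid both failures, but only by starving some valid output. The largest fraction of its true frequency that every valid output can be guaranteed is $\Theta_\rho\big(K^{-1}(m\ln m)^{-1/(2K-2)}\big)$, uniformly for $K$ below the threshold. Shortly above the threshold, identification loss is exactly optimal. The obstruction depends on the loss being fixed. A random loss recovers the exact support of every target at every $K\ge2$.

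## 1 Introduction

Explorative Modeling trains a generator on the best of $K$ samples [6]. Bennett [2] explains its effect through *freedom*, which in his permission language is an increasing function of the number of outputs a generator can emit. He calls a generator correct when it can emit every valid output and nothing else. Under identification loss, his Theorem 4 makes the population optimum correct at $K=2$ for uniform targets. His Corollary 3 does so for nonuniform targets once $K$ is large enough.

That budget grows linearly with the number of valid outputs, even if their frequencies differ by only one percent. Identification loss is crude, since it treats all mistakes alike, so a better loss might be expected to lower the cost.

I optimise over all losses, assuming no symmetry, continuity or boundedness. The loss may depend on $K$, on the maximum number $m$ of valid outputs and on their maximum frequency ratio $\rho$. It may not depend on the target. Its *retention* is the worst ratio of optimal generator mass to target mass on a valid output. Let $\kappa^*$ be the best retention among losses whose optima emit only valid outputs, and let $\kappa_{\rm id}$ be the retention of identification loss. The central result is that, for large $m$ and all $K\ge2$,

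$$
\kappa^*=\max\left\{\kappa_{\rm id},\ \Theta_\rho\!\left(\frac{(m\ln m)^{-1/(2K-2)}}{K}\right)\right\}.
$$

The paper proves the following.

1. Every loss with positive retention and no invalid outputs contains one of two limiting patterns, which I call flat and ladder.
2. A quantile loss on a geometric sequence attains the displayed rate.
3. No loss does better. In particular, $\kappa^*=\kappa_{\rm id}$ once $K\ge m\ln\rho+O_\rho(1)$.
4. No symmetric loss is correct below the threshold of identification loss, even if arbitrarily small masses count as permissions.
5. A random symmetric loss is correct for every target and every $K\ge2$.

## 2 Freedom and retention

I work at a single context, and training candidates are drawn from the deployed law.

**Definition 1 (Risk).** Let $\mathcal Y$ be a countably infinite output set. A *law* is a finitely supported probability distribution on $\mathcal Y$. A *loss* is any function $J:\mathcal Y\times\mathcal Y\to[0,\infty)$, with the candidate as its first argument. It is *symmetric* if $J(x,y)=J(y,x)$ and $J(y,y)=0$ for all $x,y$. Fix $K\ge2$ and write $k:=K-1$. For a target law $p$ and a generator law $q$,

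$$
R(q):=\mathbb E\min_{1\le i\le K}J(X_i,Y),
$$

where $X_1,\dots,X_K\sim q$ and $Y\sim p$ are independent. An *optimum* is a law minimising $R$.

**Definition 2 (Sound and correct losses).** Fix $m\ge3$ and $\rho>1$. Let $\mathcal T$ be the set of laws with at most $m$ support points whose positive probabilities differ by a factor of at most $\rho$. A loss is *sound* if every $p\in\mathcal T$ has an optimum and every optimum satisfies $\operatorname{supp}q\subseteq\operatorname{supp}p$. It is *correct* if, in addition, the supports are always equal.

*Interpretation.* These are the conditions of [2], required across a class of targets. Asking for an optimum to exist loses nothing. If none exists, then some law with invalid outputs beats every law without them.

**Definition 3 (Retention).** For a sound loss, define

$$
\kappa(J):=\inf_{p\in\mathcal T}\ \inf_{q\text{ optimal for }p}\ \min_{y\in\operatorname{supp}p}\frac{q_y}{p_y},
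\qquad
\kappa^*:=\sup_{J\text{ sound}}\kappa(J).
$$

*Interpretation.* A correct optimum has the largest local freedom $2^{|\operatorname{supp}q|}-1$ that soundness allows. Example 1 of [2] shows that this count can be inflated by outputs that are almost never sampled. Retention measures whether every permission can be used.

## 3 Best-of-$K$ optima

**Proposition 1 (First-order condition).** Let $q$ be an optimum for $p$. Put $D_y:=\min_{i\le k}J(X_i,y)$ and

$$
c(x):=\sum_y p_y\,\mathbb E\min\{J(x,y),D_y\}.
$$

Then every point of $\operatorname{supp}q$ minimises $c$. With oriented integrals,

$$
c(x)-c(x')=\sum_y p_y\int_{J(x',y)}^{J(x,y)}q\{z:J(z,y)>t\}^k\,dt. \tag{1}
$$

*Proof.* The derivative of $R((1-\delta)q+\delta\mathbf 1_x)$ at $\delta=0$ is $K(c(x)-R(q))$, so $c(x)\ge R(q)$ for all $x$. Since $\sum_xq_xc(x)=R(q)$, equality holds on the support. Formula (1) follows from $\mathbb E\min\{s,D_y\}=\int_0^s\Pr(D_y>t)\,dt$. ∎

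*Interpretation.* The quantity $c(x)$ is the risk when one candidate is forced to equal $x$. Formula (1) is the marginal form of the coverage identity in [2].

The benchmark is identification loss, $J(x,y)=\mathbf 1[x\ne y]$. Its optimum is known [2, 4], and I record the consequences needed below. Define

$$
K_*:=1+\frac{\ln\rho}{\ln\frac{m-1}{m-2}},
\qquad\text{so that}\qquad
(m-2)\ln\rho\le K_*-1\le(m-1)\ln\rho.
$$

**Proposition 2 (Identification).** Identification loss is sound. It is correct exactly when $K>K_*$. Its retention satisfies

$$
\kappa_{\rm id}\ge\frac1\rho\left(1-\frac{m\ln\rho}{k}\right).
$$

*Proof.* Here $R(q)=\sum_yp_y(1-q_y)^K$. Moving invalid mass to a valid output strictly lowers $R$, and $R$ is strictly convex on laws supported in $\operatorname{supp}p$. So the optimum is unique and has no invalid mass. By convexity it is characterised by the condition that $p_x(1-q_x)^k$ is maximal at every $x\in\operatorname{supp}q$.

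If a valid output has mass zero, some other output has mass at least $1/(m-1)$. The condition then gives $\rho(1-\frac1{m-1})^k\ge1$, which is $K\le K_*$. Conversely, suppose $K\le K_*$ and take $p\propto(\rho,\dots,\rho,1)$ on $m$ outputs. The uniform law on the first $m-1$ outputs satisfies the condition.

Finally, let $p$ have $r\le m$ support points and choose $x$ with $q_x\ge1/r$. Every valid $y$ has $(1-q_y)\rho^{-1/k}\le1-q_x$. Hence $q_x-q_y\le1-\rho^{-1/k}\le(\ln\rho)/k$. Combine $q_y\ge1/r-(\ln\rho)/k$ with $p_y\le\rho/r$. ∎

## 4 Arbitrary losses

Soundness for point targets forces $J(x,y)>J(y,y)$ whenever $x\ne y$. Subtracting $J(y,y)$ from $J(x,y)$ does not change the optima. I therefore take every sound loss to be zero on the diagonal and positive elsewhere.

**Proposition 3 (Two-point targets).** Let $J$ be correct, and suppose that $\kappa(J)>0$ or that $J$ is symmetric. There is $B\ge1$, with $B=1$ in the symmetric case, such that for all distinct $x,y,z$,

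$$
J(x,y)\le BJ(y,x),\qquad
J(x,y)-J(z,y)\le\frac{J(x,y)}{J(y,x)}\,J(z,x), \tag{2}
$$

and

$$
|J(x,y)-J(z,y)|\le B^2J(x,z). \tag{3}
$$

*Proof.* Let $q$ be an optimum for the uniform target on $\{x,y\}$. For every output $w$,

$$
2c(w)=q_y^k\min\{J(w,x),J(y,x)\}+q_x^k\min\{J(w,y),J(x,y)\}.
$$

The equality $c(x)=c(y)$ gives $q_x^kJ(x,y)=q_y^kJ(y,x)>0$. When $\kappa(J)>0$ we can therefore take $B=(2/\kappa(J))^k$. Dividing $2c(z)\ge2c(x)$ by this common value gives

$$
\frac{J(z,x)}{J(y,x)}+\frac{J(z,y)}{J(x,y)}\ge1,
$$

which is the second inequality in (2). Apply (2) again with $x$ and $z$ exchanged to obtain (3). ∎

Call $(p_1,\dots,p_r)$ a vector of *weights* if it lists the positive probabilities of a target in $\mathcal T$, in any order. For a probability vector $(q_1,\dots,q_r)$, write

$$
P_j:=\sum_{i<j}p_i,\qquad T_j:=\sum_{i\ge j}q_i,\qquad f_j:=T_j^k,\qquad T_{r+1}:=0.
$$

**Theorem 1 (Flat or ladder).** Under the assumptions of Proposition 3, at least one of the following holds.

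1. *Flat.* For all weights $p$ there is a probability vector $q\ge\kappa(J)p$ with
$$
p_1(1-q_1)^k\le\dots\le p_r(1-q_r)^k. \tag{4}
$$
2. *Ladder.* There are constants $\beta>0$ and $\gamma\le1$ such that, for all weights $p$, there is a probability vector $q\ge\kappa(J)p$ with
$$
\boxed{\ \beta P_jf_j=p_j(1-q_j)^k+\gamma\sum_{y>j}p_yM_{jy}^k\quad(2\le j\le r),\ } \tag{5}
$$
where $M_{jy}:=1-T_j+T_{y+1}$ if $\gamma\ge0$ and $M_{jy}:=T_j-q_y$ if $\gamma<0$. If $J$ is symmetric, then $\beta=1$ and $|\gamma|\le1$.

*Proof.* **Choosing the outputs.** Ramsey's theorem [13] says that every finite colouring of the $d$-element subsets of $\mathbb N$ is constant on those of some infinite subset. Consequently, a function from increasing $d$-tuples to a compact metric space converges along some subsequence, as the smallest index tends to infinity. To see this, colour by successively finer finite covers and diagonalise.

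Take distinct outputs $x_1,x_2,\dots$ and write $J_{ij}:=J(x_i,x_j)$. After passing to a subsequence, for $i<j<l$ and $i\to\infty$,

$$
\frac{J_{ji}}{J_{ij}}\to\beta\in[1/B,B],\qquad
\frac{J_{il}}{J_{ij}}\to\lambda\in[0,\infty],\qquad
\frac{J_{jl}}{J_{il}}\to\mu\in[0,\infty].
$$

For $i<j<l<h$ we have $\frac{J_{ih}}{J_{ij}}=\frac{J_{ih}}{J_{il}}\frac{J_{il}}{J_{ij}}$ and $\frac{J_{lh}}{J_{ih}}=\frac{J_{lh}}{J_{jh}}\frac{J_{jh}}{J_{ih}}$. Thus $\lambda,\mu\in\{0,1,\infty\}$.

If $\lambda=0$, then (3) gives $|J_{ij}-J_{lj}|\le B^2J_{il}=o(J_{ij})$. Hence $J_{lj}\sim J_{ij}\sim J_{hj}$, and so $J_{jh}/J_{jl}\to1$. This contradicts $\lambda=0$. Inequality (3) also gives $|J_{il}-J_{jl}|\le B^2J_{ij}$. Therefore $\lambda=\infty$ forces $\mu=1$, and $\lambda=1$ forces $\mu<\infty$. The remaining cases are

$$
(\lambda,\mu)=(1,1),\quad(\infty,1),\quad(1,0).
$$

I will use blocks of $r$ consecutive outputs, moving out along the sequence. Listing every block in reverse replaces $\beta$ by $1/\beta$, preserves the first case and turns the third into the second. So we may assume either $(1,1)$ with $\beta\ge1$, or $(\infty,1)$. In the latter case, (3) and one more application of Ramsey's theorem give, in the chosen order,

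$$
\frac{J_{il}-J_{jl}}{J_{ij}}\to\gamma\in[-B^2,B^2]\qquad(i<j<l).
$$

By (2) this ratio is at most $(J_{il}/J_{li})(J_{ji}/J_{ij})$, which tends to one. Hence $\gamma\le1$. None of these choices depends on the weights.

**Passing to the limit.** Fix weights $p$. Label each block $1,\dots,r$, place $p$ on it and choose an optimum. By correctness its support is the whole block. Along a subsequence the optima converge to a probability vector $q\ge\kappa(J)p$.

Fix $j\ge2$ and put $s:=J_{j-1,j}$. By Proposition 1, on every block,

$$
0=\sum_yp_y\,\frac1s\int_{J_{j-1,y}}^{J_{jy}}\Pr(D_y>t)\,dt. \tag{6}
$$

I evaluate each normalised integral by bounded convergence.

In case $(1,1)$, the ratio $J_{zy}/s$ tends to $1$ for $z<y$ and to $\beta$ for $z>y$. The integral for $y=j-1$ tends to $(1-q_{j-1})^k+(\beta-1)f_j$. The integral for $y=j$ tends to $-(1-q_j)^k$. All others tend to zero. Since $\beta\ge1$, this proves (4).

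In case $(\infty,1)$, the ratio $J_{zy}/s$ for $z\ne y$ tends to zero if $\max(z,y)<j$ and to infinity if $\max(z,y)>j$. It tends to $1$ if $z<y=j$ and to $\beta$ if $y<z=j$. So the integral tends to $\beta f_j$ for each $y<j$, and to $-(1-q_j)^k$ for $y=j$.

For $y>j$, substitute $t=J_{j-1,y}+\tau s$. In the limit $\tau$ runs from $0$ to $-\gamma$, so the contribution vanishes if $\gamma=0$. Otherwise,

$$
\frac{J_{zy}-J_{j-1,y}}{s}\longrightarrow
\begin{cases}
0&z<j,\\
-\gamma&z=j,\\
-\operatorname{sign}(\gamma)\,\infty&j<z<y,\\
-\infty&z=y,\\
+\infty&z>y.
\end{cases}
$$

For $\tau$ strictly between $0$ and $-\gamma$, the set $\{z:J_{zy}>t\}$ is therefore eventually $\{z<j\}\cup\{z>y\}$ if $\gamma>0$, and $\{z\ge j\}\setminus\{y\}$ if $\gamma<0$. In both cases the integral tends to $-\gamma M_{jy}^k$. Substituting in (6) proves (5). ∎

*Interpretation.* On some set of outputs, a loss either charges comparable amounts for all mistakes or arranges them on widely separated scales. The second pattern has only two parameters, which makes optimisation over all losses tractable.

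## 5 When two candidates suffice

The next construction realises a ladder with $\gamma=1$. It uses the quantile loss of [9].

**Theorem 2 (A correct loss at every budget).** Let $N\ge3$, $L:=2N+1$ and $\beta:=2\sqrt{N\ln N}$. Identify $\mathcal Y$ with $\{1,L,L^2,\dots\}$ and set

$$
J(x,y):=(y-x)_++\beta(x-y)_+.
$$

For every $K\ge2$ and every target whose positive probabilities are at least $1/N$, an optimum exists. Every optimum has $\operatorname{supp}q=\operatorname{supp}p$ and

$$
\boxed{\ q_y\ge\frac{p_y}{4k\beta^{1/k}}.\ }
$$

*Proof.* Let $v_1<\dots<v_r$ be the valid outputs.

**No invalid output.** Moving mass from outside $[v_1,v_r]$ to the nearer endpoint strictly lowers the risk. The interval contains finitely many outputs, so optima exist and are supported in it. This settles $r=1$, and I assume $r\ge2$.

Extend $c$ to real arguments by its defining formula. Each of its summands is concave on $[v_{j-1},v_j]$. If an interior point $x$ has positive mass, then $c(x)$ is at most both endpoint values. Concavity makes $c$ constant on the interval, so every summand is affine there. But the summand for $v_j$ has a kink at $x$, because $D_{v_j}=v_j-x$ with probability at least $q_x^k$. Hence $q$ is supported on the valid outputs.

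**The marginal equations.** Index $p$ and $q$ by $1,\dots,r$. For $2\le j\le r$ put $\Delta_j:=v_j-v_{j-1}$ and $d_j:=(c(v_j)-c(v_{j-1}))/\Delta_j$. Against target $v_y$, every smaller candidate has loss below $v_y$ and every larger candidate has loss above $v_y$. So the integral in (1) equals

- $\beta\Delta_jf_j$ for $y<j-1$,
- $\beta\Delta_jf_j$ plus a term in $[0,v_{j-1}]$ for $y=j-1$,
- $-\Delta_j(1-T_j+T_{y+1})^k$ for $y\ge j$.

Since $\Delta_j\ge2Nv_{j-1}$,

$$
d_j=\beta P_jf_j-\sum_{y\ge j}p_y(1-T_j+T_{y+1})^k+e_j,\qquad0\le e_j\le\frac1{2N}. \tag{7}
$$

This also holds for $j=r+1$ if we set $d_{r+1}=e_{r+1}=0$. Subtract consecutive equations. Use $f_j-f_{j+1}\le kq_jT_j^{k-1}$, the $k$-Lipschitz property of $t^k$ on $[0,1]$, and $e_j\le p_j/2$. For $2\le j\le r$ this gives

$$
d_{j+1}-d_j\ge\frac{p_j}2-kq_j\big(1+\beta P_jT_j^{k-1}\big). \tag{8}
$$

**No omitted output.** Suppose $q_i>0$ is followed by a maximal run $q_{i+1}=\dots=q_h=0$. Proposition 1 gives $d_{i+1}\ge0$, and (8) then gives $d_{h+1}>0$. This is impossible. Either $h=r$ and $d_{h+1}=0$, or $q_{h+1}>0$ and $d_{h+1}\le0$. Thus the support is $\{l,\dots,r\}$ for some $l$.

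For $j>l$ we have $d_j=0$, so (7) gives $\beta P_jf_j\le1$. Using $p_y/P_{y+1}\le\ln(P_{y+1}/P_y)$,

$$
\sum_{y\ge\max(l,2)}p_yf_{y+1}
\le\frac1\beta\sum_{y\ge2}\frac{p_y}{P_{y+1}}
\le\frac{\ln N}{\beta}=\frac{\beta}{4N}\le\frac{\beta p_1}{4}. \tag{9}
$$

If $l>1$, then $T_l=1$ and $d_l\le0$. Equations (7) and (9) give $\beta P_l\le\beta p_1/4$, which is false. Hence $l=1$ and every $d_j$ is zero.

**The mass bound.** For $j\ge2$,

$$
\beta P_jT_j^{k-1}=(\beta P_jf_j)^{1-1/k}(\beta P_j)^{1/k}\le\beta^{1/k}.
$$

Since $\beta\ge1$, inequality (8) gives the claimed bound on $q_j$. For $j=1$, equation (7) at index $2$ and (9) give

$$
\beta p_1(1-kq_1)\le\beta p_1f_2\le\sum_{y\ge2}p_y(q_1+T_{y+1})^k\le kq_1+\frac{\beta p_1}4.
$$

So either $kq_1\ge1/2$ or $kq_1\ge\beta p_1/4$. Both imply the bound. ∎

*Interpretation.* Bennett's two-candidate guarantee extends to nonuniform targets if overshooting is penalised heavily enough. The factor $\sqrt{N\ln N}$ comes from (9), which keeps the lowest output in the support. The price is that other outputs can receive very little mass. The next section shows that this price cannot be reduced beyond a constant factor.

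## 6 Optimal retention

Assume $m\ge40$, and put $n:=\lfloor m/5\rfloor$, $r:=5n$ and $\eta:=2^{-k/2^n}$.

**Proposition 4 (Ladder estimates).** In the ladder case of Theorem 1, let $q$ correspond to uniform weights on $r$ outputs. Put

$$
\gamma_+:=\max(\gamma,0),\qquad W:=\max(\beta,-\gamma),\qquad A:=\frac{1+\gamma_+r}{Wr}.
$$

Then

1. $\eta A/21\le f_{2n}\le f_n\le10A$,
2. $\gamma_+\sum_{j\ge3}f_j\le\beta$,
3. $A\le10\cdot2^k/\sqrt{r\ln r}$.

*Proof.* For uniform weights, (5) reads

$$
\beta(j-1)f_j=(1-q_j)^k+\gamma\sum_{y>j}M_{jy}^k. \tag{10}
$$

**Item 1.** If $W=\beta$, then (10) gives $W(n-1)f_n\le1+\gamma_+r$. If $W=-\gamma$, use (10) at $j=2$ and $T_2-q_y\ge T_n$ for $2<y<n$. This gives $W(n-3)f_n\le1$. In both cases $f_n\le10A$.

For the lower bound put $g_j:=Wrf_j$, which is nonincreasing in $j$. When $\gamma<0$ we have $M_{jy}\le T_j$. So for either sign, (10) implies

$$
g_j\ge(1-q_j)^k+\gamma_+\sum_{y>j}(1-T_j+T_{y+1})^k. \tag{11}
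$$

For $y\ge j$,

$$
T_j(1-T_j+T_{y+1})-T_{y+1}=(1-T_j)(T_j-T_{y+1})\ge0. \tag{12}
$$

Multiply (11) by $g_j=WrT_j^k$ and apply (12), noting that $1-q_j=1-T_j+T_{j+1}$. Since $\gamma_+\le1$,

$$
g_j^2\ge g_{j+1}\qquad\text{and}\qquad g_j^2\ge\gamma_+\sum_{y>j}g_y\qquad(2\le j<r). \tag{13}
$$

Some $j>4n$ has $q_j\le1/2$, so $g_{4n}\ge2^{-k}$. Applying the first inequality in (13) $n$ times gives $g_{3n}\ge\eta$. The second gives $g_{3n-i}\ge\eta\gamma_+(i+1)/4$ for $0\le i\le n$. The induction step, for $i\ge1$, is

$$
g_{3n-i}^2\ge\frac{\eta\gamma_+^2\,i(i+1)}8\ge\left(\frac{\eta\gamma_+(i+1)}4\right)^2.
$$

Hence $g_{2n}\ge\eta\max(1,\gamma_+r/20)\ge\eta(1+\gamma_+r)/21$.

**Item 2.** For $0<\gamma\le1$, equation (10) at $j=2$ gives

$$
\beta\ge\beta f_2\ge\gamma\sum_{y\ge2}(1-T_2+T_{y+1})^k\ge\gamma\sum_{j\ge3}f_j.
$$

**Item 3.** Put $\Lambda:=\sqrt{r\ln r}$. Apply (5), with the same $\beta$ and $\gamma$, to uniform weights on three outputs. The resulting vector $q'$ has $(1-q'_j)^k\le2W$ for $j=2,3$. One of these two masses is at most $1/2$, so $W\ge2^{-k-1}$. Thus $1/(Wr)\le2\cdot2^k/\Lambda$.

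It remains to show that $b:=\beta/\gamma\ge2^{-k}\Lambda/8$ when $\gamma>0$. We may assume $b\le\Lambda$. Let $\sqrt r\le j\le r/2$. If $T_j>1/2$, then $f_j>2^{-k}$. Otherwise every $M_{jy}$ is at least $1/2$, and (10) gives $f_j\ge2^{-k}r/(2bj)$. Since $r/(2\Lambda j)\le1$, both cases give $f_j\ge2^{-k}r/(2\Lambda j)$. By item 2 and $r\ge40$,

$$
b\ge\frac{2^{-k}r}{2\Lambda}\sum_{\sqrt r\le j\le r/2}\frac1j
\ge\frac{2^{-k}r}{2\Lambda}\ln\frac{r/2}{\sqrt r+1}
\ge\frac{2^{-k}r\ln r}{8\Lambda}=\frac{2^{-k}\Lambda}8.\qquad∎
$$

**Theorem 3 (Optimal retention).** For every $\rho>1$ there is $m_0$ such that, for all $m\ge m_0$ and all $K\ge2$,

$$
\boxed{\ \max\Big\{\kappa_{\rm id},\frac{\varepsilon}{12\sqrt\rho}\Big\}\le\kappa^*\le\max\{\kappa_{\rm id},14000\,\varepsilon\},
\qquad\varepsilon:=\frac{(m\ln m)^{-1/(2k)}}{k}.\ }
$$

*Proof.* For the lower bound, use identification loss or Theorem 2 with $N=\rho m$. When $m\ge\rho$, the latter has $\beta\le\sqrt{8\rho\,m\ln m}$, so its retention is at least $\varepsilon/(12\sqrt\rho)$.

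For the upper bound, let $J$ be sound with $\kappa(J)>0$. It is then correct, and Theorem 1 applies.

In the flat case, take any target in $\mathcal T$ and any of its valid outputs. Order the weights so that this output is last, with index $h$. Let $q$ satisfy (4), and let $q^\circ$ be the identification optimum. If $q_h>q_h^\circ$, then $q_j<q_j^\circ$ for some $j$, and

$$
p_j(1-q_j)^k>p_j(1-q_j^\circ)^k\ge p_h(1-q_h^\circ)^k>p_h(1-q_h)^k.
$$

This contradicts (4). Hence $\kappa(J)\le q_h/p_h\le q_h^\circ/p_h$. Taking the infimum gives $\kappa(J)\le\kappa_{\rm id}$.

In the ladder case, Proposition 4 and $r\ln r\ge(m\ln m)/4$ give

$$
T_n\le(10A)^{1/k}\le400\,(m\ln m)^{-1/(2k)},
\qquad
1-\frac{T_{2n}}{T_n}\le\frac{\ln(210/\eta)}k\le\frac6k+2^{-n}.
$$

The outputs $n,\dots,2n-1$ have target mass $1/5$ and generator mass $T_n-T_{2n}$. Therefore

$$
\kappa(J)\le2000\left(\frac6k+2^{-n}\right)(m\ln m)^{-1/(2k)}.
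$$

If $k\le2^n$, this is at most $14000\,\varepsilon$. If $k>2^n$, it is at most $14000\cdot2^{-n}$. For large $m$ that is below $(1-2^{-n}m\ln\rho)/\rho$, which is at most $\kappa_{\rm id}$ by Proposition 2. ∎

**Corollary 1 (Two regimes).** Let $m\ge m_0$.

1. If $K\le K_*$, then $\kappa^*=\Theta_\rho(\varepsilon)$. In particular, $\kappa^*=O(1/\ln m)$.
2. If $k\ge m\ln\rho+14000\rho$, then $\kappa^*=\kappa_{\rm id}$.

*Proof.* In the first case $\kappa_{\rm id}=0$, and maximising over real $k>0$ gives $\varepsilon\le2/(e\ln(m\ln m))$. In the second, Proposition 2 gives $\kappa_{\rm id}\ge14000/k\ge14000\,\varepsilon$. ∎

| Budget | Best retention over all sound losses |
|---|---|
| $K=2$ | $\Theta(1/\sqrt{m\ln m})$ |
| $K\asymp\ln m$ | $\Theta(1/\ln m)$ |
| $\ln m\le K\le K_*$ | $\Theta(1/K)$ |
| $K\ge(1+\delta)m\ln\rho$ | $\Theta(1)$, attained by identification loss |

*Table 1. Optimal retention as $m\to\infty$, with $\rho>1$ and $\delta>0$ fixed.*

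*Interpretation.* Even when the loss is redesigned for each budget, the guarantee is not monotone in exploration. It improves until $K$ is logarithmic in $m$, then deteriorates to order $1/m$. It recovers only after $K$ passes the identification threshold.

## 7 Symmetric losses

Theorem 2 relies on asymmetry. For symmetric losses the obstruction applies to the support itself.

**Theorem 4 (Symmetric threshold).** For every $\rho>1$ there is $m_1$ such that, for all $m\ge m_1$,

$$
\boxed{\ 2\le K<K_*\ \Longrightarrow\ \text{no symmetric loss is correct.}\ }
$$

By Proposition 2, identification loss is correct for every $K>K_*$.

*Proof.* Suppose $J$ is symmetric and correct with $K<K_*$, and apply Theorem 1.

In the flat case, take $p\propto(\rho,\dots,\rho,1)$ on $m$ outputs. Some $j<m$ has $q_j\le1/(m-1)$. Then (4) gives $\rho(1-\frac1{m-1})^k\le1$, contradicting $K<K_*$.

In the ladder case, $\beta=W=1$. Use $n,r,\eta$ from Section 6. Since $k<m\ln\rho$, we have $\eta\ge1/2$ for large $m$. Items 1 and 2 of Proposition 4 give

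$$
1\ge\gamma_+(2n-2)f_{2n}\ge\frac{n\gamma_+^2}{42},
\qquad\text{so}\qquad\gamma_+\le\sqrt{42/n}.
$$

Now take new weights on $r$ outputs, proportional to $1$ at odd indices and to $\rho$ at even indices. Let $q$ satisfy (5) for these weights, and put $E_j:=\gamma\sum_{y>j}p_yM_{jy}^k$.

If $\gamma<0$, then $M_{j+1,y}\le M_{jy}$ for $y>j+1$, so $E_{j+1}\ge E_j$. If $\gamma\ge0$, then $M_{j+1,y}\ge M_{jy}$ for $y>j+1$, and $M_{j,j+1}\le1-q_{j+1}$. In both cases,

$$
E_{j+1}-E_j\ge-\gamma_+p_{j+1}(1-q_{j+1})^k.
$$

Also $P_{j+1}f_{j+1}-P_jf_j\le p_jf_j$. For odd $j\in[n,2n)$, subtracting consecutive equations (5) therefore gives

$$
(1-\gamma_+)\,\rho\,(1-q_{j+1})^k\le1+f_j.
$$

Equation (5) also gives $f_j\le(p_j+\gamma_+)/P_j\le\rho(1+\gamma_+r)/(n-1)$. This bound and $\gamma_+$ both tend to zero as $m\to\infty$. So for large $m$, each such $j$ has $(1-q_{j+1})^k\le\rho^{-1/2}$. Since $T_{j+2}\le T_{j+1}(1-q_{j+1})$, multiplying these inequalities gives

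$$
f_{3n}\le\rho^{-\lfloor n/2\rfloor/2}. \tag{14}
$$

On the other hand, (5) and $|\gamma|\le1$ give $f_j\ge p_j(1-q_j)^k$ for all $j\ge2$. Thus $h_j:=\rho rf_j$ satisfies $h_j\ge(1-q_j)^k$, and (12) gives $h_j^2\ge h_{j+1}$. As in Proposition 4, $h_{4n}\ge2^{-k}$ and hence $h_{3n}\ge\eta\ge1/2$. So $f_{3n}\ge1/(2\rho r)$, which contradicts (14) for large $m$. ∎

*Interpretation.* The theorem covers every distance, every power of a distance and every distance between fixed features. Bennett observes that a support ceiling of $K$ binds deterministic heads, while a stochastic generator can exceed it. Once frequencies may differ, a linear ceiling returns for the guarantee of correctness, at $K/\ln\rho+O_\rho(1)$ outputs.

## 8 Random losses

Now redraw the loss at each comparison, independently of the candidates and the target. All $K$ candidates are scored with the same draw, and the risk averages over it. Consider either of the following.

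- Draw independent exponential variables $Z_x$ of mean one. Set $J(x,y)=Z_x\mathbf 1[x\ne y]$.
- Draw $U$ uniformly from $(0,1)$, and then independent Bernoulli$(U)$ labels $H_x$. Set $J(x,y)=\mathbf 1[H_x\ne H_y]/(2U(1-U))$.

Every realisation of the second loss is symmetric.

**Theorem 5 (Exact support).** For either random loss, every $K\ge2$ and every target law $p$, an optimum exists and every optimum satisfies

$$
\boxed{\ \operatorname{supp}q=\operatorname{supp}p.\ }
$$

For $K=2$ the unique optimum is $q=p$.

*Proof.* Suppose the candidates take $s$ distinct values. If one equals the target, the minimum loss is zero. Otherwise its mean is $1/s$. For the first loss this is the mean of the minimum of $s$ exponentials. For the second it is

$$
\int_0^1\frac{u(1-u)^s+(1-u)u^s}{2u(1-u)}\,du=\frac1s.
$$

So a set $S$ of distinct candidates has expected loss $(1-p(S))/|S|$.

Fix any finite $F\supseteq\operatorname{supp}p$, and let $q$ minimise the risk among laws on $F$. Let $S$ be the set of values taken by $k$ samples from $q$, and put $s:=|S|$. The risk with one further candidate fixed at $x$ is $\mathbb E\frac{1-p(S)}{s+1}+\phi(x)$, where

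$$
\phi(x):=\mathbb E\left[\mathbf 1[x\in S]\frac{1-p(S)}{s(s+1)}-\mathbf 1[x\notin S]\frac{p_x}{s+1}\right].
$$

As in Proposition 1, every point of $\operatorname{supp}q$ minimises $\phi$ on $F$. Summing inside the expectation gives $\sum_{x\in F}\phi(x)=0$.

Outside $\operatorname{supp}q$ we have $\phi(x)\le0$, strictly if $p_x>0$. An omitted valid output would therefore make $\phi$ negative throughout $\operatorname{supp}q$, and the sum would be negative. So no valid output is omitted, and $\phi=0$ outside $\operatorname{supp}q$. The zero sum then forces $\phi=0$ on $\operatorname{supp}q$ too. An invalid $x$ with positive mass would have $\phi(x)\ge q_x^k/2>0$, from the event $S=\{x\}$. Hence the supports are equal.

This holds for every finite $F\supseteq\operatorname{supp}p$, so it proves existence and the support claim over all laws. For $K=2$, expansion gives

$$
R(q)=\tfrac12-\sum_xp_xq_x+\tfrac12\sum_xq_x^2,
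$$

which is uniquely minimised at $q=p$. ∎

*Interpretation.* Identical candidates share their random score, so a duplicate wastes a draw. At the optimum, the resulting reward for variety admits every valid output and no invalid one. At $K=2$ the retention is $1$, against $\Theta_\rho(1/\sqrt{m\ln m})$ for the best fixed loss.

## 9 Related work

The closest work is Bennett's [2]. It supplies the notions of soundness and correctness, the coverage identity and the analysis of identification loss. The identification optimum also appears in work on uncoordinated search and coverage [4, 10]. Proposition 2 is an elementary consequence of that optimum, and I do not claim it as new.

The minimum-over-samples objective was used for conditional generation by Fan, Su and Guibas [5]. Guttenberg [7] proposed it as a way to generate the support of a distribution. Thiede and Brahma [14] showed that, with Euclidean distance and many samples, it flattens the target density. Gladstone, Ji and Du [6] argue that minimisers of their smooth objective cover well-separated modes of nearly equal mass. Nueve, Waggoner, Kimpara and Finocchiaro [12] study surrogate losses whose optimal point prediction has zero target probability. I know of no earlier best-of-$K$ bound on support or retention that is optimised over all losses.

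Two ingredients have clear antecedents. The split into nearly equilateral and widely separated configurations is a known Ramsey phenomenon for metric spaces, studied by Bartal, Linial, Mendel and Naor [1]. Theorem 1 derives such a split for asymmetric losses from properties of their optima, and retains the lower-order parameter $\gamma$ on which those optima depend. The $K=2$ risk in Theorem 5 is half the expected Brier score [3], which is known to be implementable from two model samples [8]. Theorem 5 realises it as a minimum over candidates and extends exact support recovery to every $K$. Background on proper scores is in [11].

## 10 Limitations

The impossibility results are worst-case statements. The target is chosen after the loss, and a loss may do much better on a particular dataset. Their proofs work for any infinite output set, but I give no quantitative version for a finite alphabet. Theorem 2 uses countability, and its numerical range is too large for practical training.

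Theorem 3 requires exact soundness. It does not describe the trade-off when some invalid mass is tolerated. Its constants are not optimised, and Theorem 4 leaves open the boundary case $K=K_*$. All results concern population optima of the hard objective with independent candidates.

## 11 Conclusion

With identification loss, guaranteeing all of $m$ unequally frequent outputs costs about $m\ln\rho$ candidates. No symmetric loss lowers that threshold. No fixed sound loss lowers it while keeping a constant fraction of each output's frequency, and Theorem 3 determines the best possible fraction up to constant factors at every budget. Randomising the loss removes the threshold, after which two candidates suffice.
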